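# The Price of Self-Consistency in Performative Scenario Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much risk must be conceded before a decision-dependent chance-constrained problem is guaranteed to have a self-consistent solution. We assume a compact convex Euclidean decision set, convex cost and constraint functions, and nonempty feasible sets at risk level $\varepsilon$. Violation probabilities are Lipschitz in the deployed decision, and $\Lambda$ bounds the Lipschitz constant times the diameter. Exact performative solutions can fail to exist for every $\Lambda>0$. We therefore seek a decision that has risk at most $\eta$ under its own distribution, and whose cost exceeds the $\varepsilon$-feasible optimum for that distribution by at most a fraction $\delta$ of the cost range. In the worst case over all dimensions, the threshold for $\eta$ is, up to absolute constants,
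$$\min\{1,\ \varepsilon+\varepsilon^{1/3}\Lambda^{2/3}+(1-\delta)\Lambda\}.$$
The lower bound holds for linear constraints and a quadratic cost, in dimension polynomial in $2+\Lambda/\varepsilon$. Thus, for fixed $\Lambda$ and $\varepsilon\to0$, feasibility alone obeys a cube-root law, whose constant we show to be $3/2$. Any fixed cost requirement $\delta<1$ keeps the threshold bounded away from zero.

## I. Introduction

A deployed decision often changes the data against which it is judged. A spam filter alters the spam it receives, and a guardrail for a language model alters the prompts that attackers write. Zhu and Han [1] model this feedback by a chance constraint whose distribution depends on the decision. They call a decision a *performative solution* if it is optimal among the decisions that are feasible under the distribution it induces, and they propose to compute one by repeated scenario optimization. Every such method needs a solution, at least an approximate one, to exist.

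Existing results do not settle when it does. Kakutani's theorem gives stable points for convex, jointly continuous losses [2], and a contraction argument handles linear constraints in expectation [3]. Recent papers study randomized stable points [4], the complexity of computing stable points [5], and conformal coverage at an equilibrium that is assumed to exist [6]. For chance constraints, [1, Theorem 1] asserts existence under continuity and nonemptiness conditions. That statement is incorrect. Best responses to a chance constraint can jump, and Example 1 below satisfies Assumptions 1–6 of [1] but has no performative solution.

We ask for the best statement that can replace it. As is common for sampled chance constraints [7], we allow the solution a risk level $\eta$ above the level $\varepsilon$ imposed on its competitors. We also allow a relative cost error $\delta$. Under the convexity, nonemptiness and Lipschitz assumptions of Section II, our contributions are as follows.

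- **Existence and the Cube-Root Law:** Any $\eta>\min\{(d+1)\varepsilon,\ \varepsilon+\Lambda\}$ suffices in dimension $d$, and the factor $d+1$ is exact when $\Lambda\ge(d+1)^{3/2}\varepsilon$. For feasibility alone, the threshold has order $\min\{1,(d+1)\varepsilon,\ \varepsilon+\varepsilon^{1/3}\Lambda^{2/3}\}$ in every dimension (Theorems 1 and 2).
- **A Linear Barrier:** For $\delta<1$ we construct instances, of dimension polynomial in $2+\Lambda/\varepsilon$, in which every $\delta$-optimal decision has risk at least a constant times $\min\{1,(1-\delta)\Lambda\}$, however small $\varepsilon$ is. These instances contain a decision that is safe under every induced distribution (Theorem 3).
- **The Dimension-Free Threshold:** These bounds determine the worst case over all dimensions, up to absolute constants, for all $\varepsilon$, $\Lambda$ and $\delta$ (Theorem 4). The lower bounds concern existence, so no algorithm or sample schedule can avoid them.

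The upper bounds combine known tools. The Carathéodory bound on the risk of a convex hull comes from the scenario literature [8], [9], and the sparsification step is Maurey's lemma [10], [11]. The main new argument is the linear barrier. It resembles the existence of Lipschitz maps without approximate fixed points in infinite dimension [12], but our instances are finite-dimensional, where Brouwer's theorem excludes such maps.

## II. Preliminaries and Problem Statement

Norms are Euclidean, $\operatorname{clip}(s)=\min\{1,\max\{0,s\}\}$, and $\operatorname{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The letters $c$ and $C$ denote positive absolute constants.

### A. Decision-Dependent Chance Constraints

Fix $\varepsilon\in(0,1)$ and $\Lambda>0$. An instance consists of a decision set $X\subset\mathbb R^d$, a cost $f$, a constraint function $g:X\times\Xi\to\mathbb R$, a threshold $\gamma$, and probability measures $\mathbb P_x$ on $\Xi$ for $x\in X$. Write
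$$V_x(y)=\mathbb P_x\big(g(y,\xi)>\gamma\big),\qquad \mathcal X_\varepsilon(x)=\{y\in X:V_x(y)\le\varepsilon\}.$$
We call $V_x(x)$ the *risk* of $x$.

**Assumption 1 (Convexity and nonemptiness).** The set $X$ is nonempty, compact and convex, with diameter $D$. The cost $f$ is convex and continuous. The function $g$ is jointly measurable, and is convex and continuous in its first argument. Every $\mathcal X_\varepsilon(x)$ is nonempty.

**Assumption 2 (Sensitivity).** There is $L_P\ge0$ with $L_PD\le\Lambda$ such that $|V_x(y)-V_{x'}(y)|\le L_P\|x-x'\|$ for all $x,x',y\in X$.

An instance satisfying both assumptions is *admissible*. The inequality in Assumption 2 is Assumption 5 of [1].

By Fatou's lemma and Assumption 2, $V$ is jointly lower semicontinuous. Hence $\{(x,y):V_x(y)\le\varepsilon\}$ is compact, and the minimum
$$\psi(x)=\min\{f(y):y\in\mathcal X_\varepsilon(x)\}$$
is attained. Convexity of $g$ and a union bound give
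$$V_x(y)\le\sum_{i=1}^kV_x(y_i)\qquad\text{for }y\in\operatorname{conv}\{y_1,\dots,y_k\}.\tag{1}$$

Most of our examples belong to a smaller class.

**Definition 1 (Regular instance).** An admissible instance is *regular* if:

- $f(y)=\frac12\|y\|^2$ and $\gamma=0$;
- $\Xi$ is a compact set of affine functions, and $g(y,\xi)=\xi(y)$;
- $\mathbb P_x(g(y,\xi)=0)=0$ for all $x,y$;
- $\operatorname{TV}(\mathbb P_x,\mathbb P_{x'})\le L_P\|x-x'\|$ for all $x,x'$.

Regular instances satisfy Assumptions 1–5 of [1], and hence all the hypotheses of its existence theorem.

### B. Approximate Performative Solutions

**Definition 2 (Approximate solution).** Let $\Delta_f=\max_Xf-\min_Xf$ and $\delta\in[0,1]$. A point $x\in X$ is an *$(\eta,\delta)$-solution* if
$$V_x(x)\le\eta\qquad\text{and}\qquad f(x)\le\psi(x)+\delta\Delta_f .$$

The $(\varepsilon,0)$-solutions are exactly the performative solutions of [1]. For $\delta=1$ the cost condition always holds, and only feasibility remains.

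**Example 1 (No exact solution).** Let $X=[0,1]$, $f(y)=y^2/2$, $g(y,\xi)=\xi-y$ and $\gamma=0$. Fix $0<L<2\min\{\varepsilon,1-\varepsilon\}$ and put $p(x)=\varepsilon+L(\frac12-x)$. Let
$$\mathbb P_x=(1-p(x))\operatorname{Unif}[0,\tfrac13]+p(x)\operatorname{Unif}[\tfrac23,1].$$
The best response $\phi(x)=\min\mathcal X_\varepsilon(x)$ is unique, $V_x(1)=0$ for all $x$, and $L_P=L$. So Assumptions 1–6 of [1] hold.

For $x<\frac12$ we have $p(x)>\varepsilon$, so $\phi(x)>\frac23$. For $x\ge\frac12$ we have $\phi(x)\le\frac13$. Thus $\phi$ is discontinuous and has no fixed point, however small $L$ is. This contradicts Theorem 1 and Propositions 2 and 3 of [1]. It does not affect conclusions drawn from the hypothesis that $\phi$ is a contraction.

**Definition 3 (Risk threshold).** Let $\eta_d(\varepsilon,\Lambda,\delta)$ be the infimum of those $\eta$ for which every admissible instance in $\mathbb R^d$ has an $(\eta,\delta)$-solution. Put $\eta_\infty=\sup_d\eta_d$.

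### C. Random Halfspaces

A *test* is a probability law $Q$ on affine functions $\ell$. A point $y$ *fails* it with probability $Q[y]=Q(\ell(y)>0)$. The *void* test is the point mass at $\ell\equiv0$. For $a\in[0,1]$, the test $aQ$ draws from $Q$ with probability $a$ and is void otherwise. Note that
$$\operatorname{TV}(aQ,a'Q')\le|a-a'|+\operatorname{TV}(Q,Q').$$
Lipschitz constants of families of tests always refer to total variation.

**Lemma 1 (Regularization).** *Let $X$ be nonempty, compact and convex, and let $(Q_x)_{x\in X}$ be an $L$-Lipschitz family of tests with $LD\le\Lambda$. Suppose that for each $x$ some $y\in X$ has $Q_x[y]\le\varepsilon$. Suppose also that $Q_x[x]>\eta$ on a compact set $F\subset X$. Then there is a regular instance on $X$ with $V_x(y)\le Q_x[y]$ for all $x,y$, and with $V_x(x)>\eta$ on $F$.*

*Proof.* Divide each $\ell$ by one plus the norm of its coefficient vector. This preserves signs and does not increase total variation. Let $\mathbb P_x$ be the law of $\ell-\zeta Y$, where $\ell\sim Q_x$, $\zeta\in(0,1]$, and $Y$ is independent and uniform on $[0,1]$. There are no atoms at the threshold, and the family is still $L$-Lipschitz.

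The function $V_x(y)=\mathbb E\operatorname{clip}(\ell(y)/\zeta)$ is jointly continuous and increases to $Q_x[y]$ as $\zeta\downarrow0$. The open sets $\{x:V_x(x)>\eta\}$ therefore increase and cover $F$. By compactness, one of them contains $F$. ∎

## III. Existence and the Cube-Root Law

Define
$$\mu=\varepsilon^{1/3}\Lambda^{2/3},\qquad h=\min_{k\in\{1,2,\dots\}}\Big\{k\varepsilon+\frac{\Lambda}{\sqrt{2k}}\Big\}.$$
The arithmetic–geometric mean inequality and the choice $k=\lceil\mu/(2\varepsilon)\rceil$ give
$$\tfrac32\mu\le h\le\varepsilon+\tfrac32\mu.\tag{2}$$

### A. Upper Bounds

**Proposition 1 (Convexified fixed point).** *For every admissible instance and every $s>0$, there are $x\in X$ and finitely many $y_i\in X$ such that $x\in\operatorname{conv}\{y_i\}$, $V_x(y_i)\le\varepsilon+s$ and $f(y_i)\le\psi(x)$.*

*Proof.* Choose $r>0$ with $2L_Pr\le s$. Cover $X$ by finitely many open balls of radius $r$ with centers $x_i$, and let $(\lambda_i)$ be a continuous partition of unity subordinate to them. Let $y_i$ minimize $f$ over the compact set
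$$\bigcup\{\mathcal X_\varepsilon(x'):x'\in X,\ \|x'-x_i\|\le r\}.$$
If $\lambda_i(x)>0$, then $f(y_i)\le\psi(x)$ and $V_x(y_i)\le\varepsilon+2L_Pr$. Brouwer's theorem gives a point $x=\sum_i\lambda_i(x)y_i$. Keep the indices with $\lambda_i(x)>0$. ∎

**Theorem 1 (Existence).** *For all $d$ and $\delta$:*

1. $\eta_d(\varepsilon,\Lambda,\delta)\le\min\{1,\ (d+1)\varepsilon,\ \varepsilon+\Lambda\}$;
2. $\eta_\infty(\varepsilon,\Lambda,1)\le h$;
3. $\eta_\infty(\varepsilon,\Lambda,\delta)\le h+\varepsilon+2(1-\delta)\Lambda$.

*Proof.* 1) A minimizer of $f$ is a $(1,0)$-solution. By Carathéodory's theorem and (1), the point $x$ of Proposition 1 is a $((d+1)(\varepsilon+s),0)$-solution. Finally, let $y$ minimize $f$ over the compact set $\bigcup_{x'}\mathcal X_\varepsilon(x')$. Then $f(y)\le\psi(y)$ and $V_y(y)\le\varepsilon+\Lambda$.

2) In the representation $x=\sum_i\lambda_iy_i$ of Proposition 1, draw $k$ of the $y_i$ independently with probabilities $\lambda_i$. Let $z$ be their average. Each draw has variance at most $D^2/2$, so some outcome has $\|z-x\|\le D/\sqrt{2k}$. By (1) and Assumption 2,
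$$V_z(z)\le k(\varepsilon+s)+\Lambda/\sqrt{2k}.$$
Choose the best $k$ and let $s\downarrow0$.

3) Put $a=1-\delta$. If $a\ge\frac12$, part 1 suffices, and if $f$ is constant, part 2 suffices. Otherwise normalize $f$ to have range $[0,1]$. For $s>0$, take $z$ with $V_z(z)\le h+s$. We are done if $f(z)\le\psi(z)+\delta$.

If not, some $y\in\mathcal X_\varepsilon(z)$ has $f(y)<a$. The point $x=(1-2a)z+2ay$ then satisfies
$$f(x)\le1-2a+2a^2\le\delta\le\psi(x)+\delta,\qquad V_x(x)\le h+s+\varepsilon+2a\Lambda.\qquad∎$$

### B. Matching Lower Bounds for Feasibility

**Theorem 2 (Cube-root law).**

1. *Let $d\ge1$ and $N=\min\{d+1,\max\{1,\lfloor\mu/\varepsilon\rfloor\}\}$. For every $\eta<\min\{1,N\varepsilon\}$ there is a regular instance, of dimension at most $\max\{1,N-1\}$, with $V_x(x)>\eta$ for all $x$.*
2. *In every dimension,*
$$\frac13\le\frac{\eta_d(\varepsilon,\Lambda,1)}{\min\{1,(d+1)\varepsilon,\ \varepsilon+\mu\}}\le\frac32 .$$
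*If $\Lambda\ge(d+1)^{3/2}\varepsilon$, then $\eta_d(\varepsilon,\Lambda,\delta)=\min\{1,(d+1)\varepsilon\}$ for every $\delta$.*
3. *We have $1-e^{-h}\le\eta_\infty(\varepsilon,\Lambda,1)\le h$. In particular, $\eta_\infty(\varepsilon,\Lambda,1)\sim\frac32\varepsilon^{1/3}\Lambda^{2/3}$ for fixed $\Lambda$ as $\varepsilon\to0$.*

*Proof.* 1) Let $X$ be the probability simplex on $N$ points, placed isometrically in $\mathbb R^{\max\{1,N-1\}}$. Put $a=\min\{1,N\varepsilon\}$. The test $Q_x$ draws $\ell(y)=y_i$ with probability $ax_i$ for each $i$, and is void otherwise.

Then $Q_x[x]=a$. The vertex indexed by a smallest coordinate of $x$ fails with probability at most $a/N\le\varepsilon$. For $N=1$ we have $D=0$. For $N\ge2$, the Lipschitz constant is at most $a\sqrt N/2$ and $D=\sqrt2$, so their product is at most $N^{3/2}\varepsilon\le\Lambda$. Apply Lemma 1 with $F=X$.

2) Use part 1, Theorem 1, (2), and the inequality $\max\{1,\lfloor t\rfloor\}\ge(1+t)/3$. If $\Lambda\ge(d+1)^{3/2}\varepsilon$, then $N=d+1$.

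3) We use an admissible instance, not claimed to be regular, built from a positive stable mixture as in [13]. Let $X$ be the simplex on $N$ points, now with $N\ge2$ arbitrary, and let $f=0$. Put $L=\Lambda/\sqrt2$ and $\tilde x_i=(x_i-1/N)_+$. Let $Z\ge0$ have the Lévy distribution, with $\mathbb Ee^{-sZ}=e^{-L\sqrt s}$.

Given $Z$, mark each index $i$ independently with probability $1-\exp(-\varepsilon-Z\tilde x_i^2)$. Let $g(y,\xi)$ be the sum of the marked coordinates of $y$, and let $\gamma=0$. With $S=\operatorname{supp}y$,
$$V_x(y)=1-\exp\big(-\varepsilon|S|-L\|\tilde x_S\|\big).$$
This is $L$-Lipschitz in $x$. It is at most $\varepsilon$ at any vertex $i$ with $x_i\le1/N$, so the instance is admissible.

If $x$ has $k$ nonzero coordinates, then $\|\tilde x\|\ge(1-k/N)/\sqrt k\ge k^{-1/2}-N^{-1/2}$. Hence $V_x(x)\ge1-\exp(-h+L/\sqrt N)$ for every $x$. Let $N\to\infty$. The upper bound is Theorem 1, and the asymptotic formula follows from (2). ∎

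## IV. A Linear Barrier in High Dimension

We now show that the cube-root law fails once the cost matters. We need an environment in which every decision of small risk has a much cheaper $\varepsilon$-feasible competitor. The construction exploits the fact that no cheap competitor has to be supplied for a decision whose risk is already large.

It has three steps. The first builds tests that keep a low-risk decision away from a parameter $b$, at the price of a very sensitive dependence on $b$. The second removes this sensitivity and forces $b$ to follow the decision. The third introduces the cost.

### A. A Chain of Sparsity Tests

A small charge per nonzero coordinate forces a probability vector to be sparse. Such a vector may still be too short for a Lipschitz environment to react to it strongly. We therefore pass it through several levels, each of which encodes the previous one as a longer vector. The encoding is a discrete form of the standard map from a density to the indicator of the region under its graph.

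**Proposition 2 (Chain).** *For every integer $\rho\ge2$ there are $n\le\rho^C$, $R\in[3,\rho^C]$, a polytope $U$ in the unit ball of $\mathbb R^n$, and tests $S_{b,u}$ on $U$, indexed by $u\in U$ and $b\in\mathbb R^n$ with $\|b\|\le3$, such that:*

1. $\operatorname{TV}(S_{b,u},S_{b',u'})\le115\|u-u'\|+R\|b-b'\|$;
2. *$S_{b,u}$ is void when $\|b\|\le1/10$;*
3. *if $S_{b,u}[u]<1/2$, then some $y\in U$ has $S_{b,u}[y]\le1/\rho$;*
4. *if $S_{b,u}[u]<1/2$, then $\|b-u\|>1/20$.*

*Proof.* **Scales.** Generate the sequence $3,4,6,9,13,\dots$ by $e\mapsto\lfloor3e/2\rfloor$, and stop at the first term with $2^e\ge2\rho$. List the corresponding powers of two in decreasing order as $k_0>\dots>k_J=8$. Then
$$2\rho\le k_0\le(2\rho)^{3/2},\qquad k_{j-1}^{2/3}\le k_j\le k_{j-1}^{3/4},\qquad\sum_jk_j^{-1/6}\le\sum_{e\ge3}2^{-e/6}<6.5.\tag{3}$$
Put $m_0=1$, $m_{j+1}=k_jm_j$ and $N=10^4(J+2)^2m_{J+1}$. By (3), $m_{J+1}\le k_0^4$. Also $J\le\log_2k_0$.

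**The polytope.** Define sets of *cells* by
$$\Omega_0=\{1,\dots,N\},\qquad\Omega_j=\Omega_{j-1}\times\{1,\dots,3k_{j-1}\}\quad(1\le j\le J).$$
The cell $(\omega',l)$ has *parent* $\omega'$. The *root* of a cell is its first coordinate, an element of $\Omega_0$. Let $A_j$ be the set of probability vectors on $\Omega_j$ whose entries are at most $1/m_j$. Put
$$U=\{u=(\tfrac12,c_0a^0,\dots,c_Ja^J):a^j\in A_j\},\qquad c_j=\tfrac13k_j^{-1/12}\sqrt{m_j},$$
and write $u^j=c_ja^j$. Since $\|a^j\|^2\le1/m_j$, we have $\|u\|^2\le1/4+6.5/9<1$. The dimension is $n=1+\sum_j3^jNm_j\le\rho^C$.

**The test.** Let $b_*$ be the first coordinate of $b$. Let $b_{[i]}$ be the part of $b$ on the cells of $\Omega_J$ with root $i$. Define
$$s_i(b)=\tfrac13\sqrt N\,\|b_{[i]}\|,\qquad\sigma_j(b)=\operatorname{clip}\big(4(J+1)(b_*-\tfrac1{10})-j\big).$$
Since $\sum_is_i^2\le N$, some root has $s_i\le1$. Also, $\sigma_j>0$ implies $\sigma_{j-1}=1$ for $j\ge1$.

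Set $q_\omega=0$ on $\Omega_0$. For $\omega=(\omega',l)\in\Omega_j$ with $j\ge1$, set
$$q_\omega=\operatorname{clip}\big(3m_ja^{j-1}_{\omega'}-l\big).$$
Because $3m_ja^{j-1}_{\omega'}\le3k_{j-1}$,
$$\sum_lq_{(\omega',l)}=\big(3m_ja^{j-1}_{\omega'}-1\big)_+,\qquad\sum_{\omega\in\Omega_j}q_\omega\le3m_j.\tag{4}$$
Mark the cells independently. A cell $\omega\in\Omega_j$ with root $i$ is marked with probability
$$p_\omega=\sigma_j(b)\max\Big\{\frac{2(1-q_\omega)}{m_{j+1}},\ \operatorname{clip}\big(s_i(b)-j-1\big)\Big\}.$$
The test $S_{b,u}$ outputs the sum of the marked coordinates. Thus $y\in U$ fails exactly when a cell in its support is marked. Property 2 is immediate.

**Property 1.** The total variation distance is at most $\sum_\omega|p_\omega-p'_\omega|$. Each $p_\omega$ is $(4(J+1)+\sqrt N)$-Lipschitz in $b$, so we may take $R=n(4(J+1)+\sqrt N)$.

Now fix $b$ and compare $u$ with $\bar u$. Level $0$ is unchanged. At level $j\ge1$, only parents with $\max\{a^{j-1}_{\omega'},\bar a^{j-1}_{\omega'}\}>1/(3m_j)$ contribute, and there are at most $6m_j$ of them. Each $q_{(\omega',l)}$ is nondecreasing in $a^{j-1}_{\omega'}$. So (4) and the Cauchy–Schwarz inequality give
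$$\sum_{\omega\in\Omega_j}|p_\omega-\bar p_\omega|\le\frac{6m_j\sqrt{6m_j}}{m_{j+1}}\|a^{j-1}-\bar a^{j-1}\|=\frac{18\sqrt6\,k_{j-1}^{7/12}}{k_j}\|u^{j-1}-\bar u^{j-1}\|.$$
By (3), the last coefficient is at most $45k_{j-1}^{-1/12}$. Summing over $j$ and using Cauchy–Schwarz again gives the constant $45\sqrt{6.5}<115$.

**Sparsity.** Suppose from now on that $S_{b,u}[u]<1/2$. Then $\prod(1-p_\omega)>1/2$ over the cells in the support of $u$, so $\sum p_\omega<1$ over these cells. If $\sigma_j=1$, it follows that
$$|\operatorname{supp}a^j|\le m_{j+1},\qquad s_i(b)<j+2\ \text{ for every root }i\text{ of a cell in }\operatorname{supp}a^j.\tag{5}$$
For the first assertion, (4) gives $|\operatorname{supp}a^j|<m_{j+1}/2+3m_j$, and $k_j\ge8$. The second holds because no cell in the support has $p_\omega=1$.

**Property 3.** We choose $y$ level by level. At level $0$, take the point mass at a root with $s_i\le1$. It is marked with probability at most $2/k_0\le1/\rho$. At a level $j\ge1$ with $\sigma_j=0$, take any element of $A_j$.

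If $j\ge1$ and $\sigma_j>0$, then (5) holds at level $j-1$. A parent $\omega'$ has at least $3m_ja^{j-1}_{\omega'}-2$ children with $q_\omega=1$. Summing over $\operatorname{supp}a^{j-1}$ yields at least $3m_j-2m_j=m_j$ such cells. Their roots have $s_i<j+1$, so these cells are never marked. Take the uniform distribution on $m_j$ of them.

**Property 4.** Suppose that $\|b-u\|\le1/20$. Then $b_*\ge0.45$, so $\sigma_J=1$ and (5) holds at level $J$. On $\operatorname{supp}a^J$, the vector $u$ has norm at least
$$c_J/\sqrt{m_{J+1}}=\tfrac13\,8^{-7/12}>0.09.$$
On the same cells, $b$ has norm at most $3(J+2)\sqrt{m_{J+1}/N}=0.03$. This contradicts $\|b-u\|\le1/20$. ∎

### B. Removing the Sensitivity to the Parameter

We store $\beta=Rb$ on a long surface coiled inside the unit ball. A short move along the surface changes $b$ by only $O(1/R)$. Long paths inside a bounded set are familiar from lower bounds for fixed-point computation [14]. Our surface is given by random Fourier features [15]. Write $B_t$ for the closed ball of radius $t$ about the origin of $\mathbb R^n$.

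**Lemma 2 (Embedding).** *For $n\ge1$ and $R\ge3$ there are $M\le C(n^4+n\log R)$ and a smooth $2$-Lipschitz map $E$ from $\mathbb R^n$ to the unit sphere of $\mathbb R^{2M}$ such that, for $\beta,\beta'\in B_{4R}$,*
$$\|E(\beta')-E(\beta)\|\ge\tfrac12\min\{1,\|\beta'-\beta\|\},\tag{6}$$
$$\|E(\beta')-E(\beta)-E'(\beta)(\beta'-\beta)\|\le\|\beta'-\beta\|^2.\tag{7}$$

*Proof.* Take independent standard Gaussian vectors $G_1,\dots,G_M$ in $\mathbb R^n$, and let
$$E(\beta)=M^{-1/2}\big(e^{\mathrm i\langle G_l,\beta\rangle}\big)_{l\le M}\in\mathbb C^M.$$
Apply Chebyshev's inequality, in Frobenius norm, to the averages of $G_l^{\otimes2}$ and $G_l^{\otimes4}$. Since $\mathbb E\|G_l\|^8\le105n^4$, for $M\ge Cn^4$ the following holds with probability at least $3/4$, for all unit vectors $v$:
$$0.9\le\frac1M\sum_l\langle G_l,v\rangle^2\le1.1,\qquad\frac1M\sum_l\langle G_l,v\rangle^4\le4.$$
These bounds give the Lipschitz property and, through $|e^{\mathrm is}-1-\mathrm is|\le s^2/2$, inequality (7). Through $2-2\cos s\ge s^2-s^4/12$, they give (6) for $\|\beta'-\beta\|\le1$.

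Let $k(v)=M^{-1}\sum_l\cos\langle G_l,v\rangle$. Its mean is $e^{-\|v\|^2/2}$, and on the event above it is $1.05$-Lipschitz. The annulus $1\le\|v\|\le8R$ has a $1/20$-net of size at most $(1+320R)^n$. For $M\ge Cn\log R$, Hoeffding's inequality gives $k\le e^{-1/2}+0.1$ on this net with probability at least $3/4$. When both events occur, $k\le0.76$ on the annulus. Since $\|E(\beta')-E(\beta)\|^2=2-2k(\beta'-\beta)$, this completes (6). ∎

Put $r=1/100$, $\mathcal M=E(B_{2R})$ and $\mathcal T=\{z:\operatorname{dist}(z,\mathcal M)<3r\}$. The next lemma is the standard argument for sets of positive reach [16].

**Lemma 3 (Decoding).** *For $z\in\mathcal T$, the function $\|z-E(\beta)\|$ has a unique minimizer $\beta(z)$ on $B_{4R}$, and $\|\beta(z)\|<2R+1$. If $z,z'\in\mathcal T$ and $\|z-z'\|\le r$, then $\|\beta(z)-\beta(z')\|\le4\|z-z'\|$.*

*Proof.* Let $\beta$ be any minimizer and put $p=E(\beta)$. Then $p$ is within $6r$ of $\mathcal M$, so (6) gives $\|\beta\|<2R+12r$. Hence $\beta$ is interior to $B_{4R}$, and $z-p$ is orthogonal to the range of $E'(\beta)$.

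Define $\beta'$ and $p'$ similarly for $z'$. Since $\|p-p'\|<7r$, inequality (6) gives $\|\beta-\beta'\|\le2\|p-p'\|$. By (7),
$$\langle z-p,p'-p\rangle\le12r\|p'-p\|^2,\qquad\langle z'-p',p-p'\rangle\le12r\|p'-p\|^2.$$
Adding these gives $(1-24r)\|p'-p\|\le\|z'-z\|$, which proves the Lipschitz bound. Taking $z'=z$ gives uniqueness. ∎

We also need a test that pulls a point toward a target.

**Lemma 4 (Pulling test).** *Let $B$ be a Euclidean unit ball. There is a $1$-Lipschitz family of tests $(\Pi_T)_{T\in B}$ such that $\Pi_T[T]=0$, and $\Pi_T[z]\ge r^2/120$ whenever $\|z-T\|\ge r$.*

*Proof.* Draw a standard Gaussian vector $G$ and an independent $Y$ uniform on $[-3,3]$. With probability $\operatorname{clip}(Y-\langle G,T\rangle)$ output $\ell(z)=\langle G,z\rangle-Y$. Otherwise output $0$. The point $T$ never fails, and
$$\operatorname{TV}(\Pi_T,\Pi_{T'})\le\mathbb E|\langle G,T-T'\rangle|\le\|T-T'\|.$$
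If $\|z-T\|\ge r$, then with probability at least $0.158-0.046>0.1$ we have both $\langle G,z-T\rangle\ge r$ and $|\langle G,T\rangle|\le2$. Given such a $G$, the point $z$ fails with probability at least $\frac16\int_0^ra\,da=r^2/12$. ∎

The next proposition deforms the void test into a family under which every decision fails with constant probability. Along the way, every low-risk decision has a nearly safe competitor.

**Proposition 3 (Deformation).** *There are absolute constants $C_1\ge1$ and $\kappa>0$ with the following property. For every integer $\rho\ge2$ there are a compact convex set $W$, contained in the ball of radius $2$ about the origin in dimension at most $\rho^C$, and tests $Q_{t,w}$ on $W$, indexed by $(t,w)\in[0,4]\times W$, such that:*

1. $\operatorname{TV}(Q_{t,w},Q_{t',w'})\le C_1(|t-t'|+\|w-w'\|)$;
2. *$Q_{0,w}$ is void;*
3. *if $Q_{t,w}[w]<\kappa$, then $t<4$ and some $y\in W$ has $Q_{t,w}[y]\le1/\rho$.*

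*Proof.* Take $n,R,U,S$ from Proposition 2 and $E$ from Lemma 2. Let $W=U\times B$, where $B$ is the unit ball of $\mathbb R^{2M}$. Write $w=(u,z)$ and $z_0=E(0)$. Put
$$\chi=\operatorname{clip}\big(2-\operatorname{dist}(z,\mathcal M)/r\big),\qquad\alpha_1=\min\{\operatorname{clip}(t),\operatorname{clip}(3-t)\},$$
$$\alpha_2=\operatorname{clip}(t-1),\qquad\alpha_3=\operatorname{clip}(t-3).$$
For $z\in\mathcal T$, write $\beta=\beta(z)$ and define
$$v=-(1-\alpha_3)\frac{\beta}{\max\{1,\|\beta\|\}}+\alpha_3\Big(u-\frac\beta R\Big),\qquad T=E(\beta+v).$$
Here $\|\beta/R\|\le3$ and $\|v\|\le4$, so $\beta+v\in B_{4R}$.

Let $\mathsf K$ be the test $\ell\equiv1$, which every point fails. Define $Q_{t,w}$ as the equal mixture of the four tests
$$\alpha_1\Pi_{z_0},\qquad\alpha_2(1-\chi)\mathsf K,\qquad\alpha_2\chi\,\Pi_T,\qquad\alpha_2\chi\,S_{\beta/R,u}.\tag{8}$$
The pulling tests act on the $B$-coordinate and the last test on the $U$-coordinate. The last two tests are void for $z\notin\mathcal T$. Property 2 is immediate.

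**Property 1.** The first two tests are Lipschitz with absolute constants. For $z\in\mathcal T$, Lemma 3 shows that $\beta$, $v$ and $T$ are locally Lipschitz with absolute constants. So is $S_{\beta/R,u}$, because division by $R$ cancels the constant $R$ in Proposition 2. On the open set $\operatorname{dist}(z,\mathcal M)>2r$, the last two tests are void. These two open sets cover the convex parameter domain, so the local bounds give a global one.

**Property 3.** Take $\kappa=r^2/960$ and suppose that $Q_{t,w}[w]<\kappa$. Then $w$ fails each test in (8) with probability less than $r^2/240$.

*Case $t\le1$.* Only the first test is active, and $y=(u,z_0)$ never fails.

*Case $1\le t\le2$.* Here $\alpha_1=1$, so Lemma 4 gives $\|z-z_0\|<r$. Hence $\chi=1$, and $\|\beta\|\le4r$ by Lemma 3. It follows that $v=-\beta$ and $T=z_0$, and that $S_{\beta/R,u}$ is void. Again $y=(u,z_0)$ never fails.

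*Case $t\ge2$.* Here $\alpha_2=1$. The second test gives $\chi>1/2$, so $z\in\mathcal T$. The third test then gives $\|z-T\|<r$. Minimality of $\beta$ implies $\|z-E(\beta)\|<r$, and (6) yields
$$\|v\|<4r<1/20.\tag{9}$$
If $\|\beta\|\ge2R$, then
$$\langle v,\beta/\|\beta\|\rangle\le-(1-\alpha_3)+\alpha_3(1-2)=-1,$$
contradicting (9). So $E(\beta)\in\mathcal M$ and $\chi=1$. The second test is therefore void, and the fourth gives $S_{\beta/R,u}[u]<1/2$.

Proposition 2 now supplies $y_U\in U$ with $S_{\beta/R,u}[y_U]\le1/\rho$. Take $y=(y_U,T)$, which never fails the third test. If $t\ge3$, the first test is void. If $t\le3$, then (9) forces $v=-\beta$, so $T=z_0$ and $y$ never fails the first test. Thus $Q_{t,w}[y]\le1/\rho$.

Finally, at $t=4$ we would have $v=u-\beta/R$, and (9) would contradict property 4 of Proposition 2. ∎

### C. The Hard Instance

**Theorem 3 (Linear barrier).** *For all $\varepsilon\in(0,1)$, $\Lambda>0$ and $\delta\in[0,1)$, there is a regular instance of dimension at most $(2+\Lambda/\varepsilon)^C$ that has no $(\eta,\delta)$-solution for*
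$$\eta=c\min\{1,(1-\delta)\Lambda\}.$$
*The instance contains a point $\bar y$ with $V_x(\bar y)=0$ for all $x$.*

*Proof.* Put
$$\theta=\frac{1-\delta}2,\qquad H=\frac7\theta,\qquad\alpha=\min\Big\{1,\frac{\theta\Lambda}{70C_1}\Big\},\qquad\rho=\Big\lfloor\frac\alpha\varepsilon\Big\rfloor+2.$$
Then $\alpha/\rho<\varepsilon$ and $\rho\le2+\Lambda/\varepsilon$. Take $W$ and $Q$ from Proposition 3, and let $X$ be the cone
$$X=\{x=(\tau w,H-\tau):w\in W,\ 0\le\tau\le1\}.$$
Its diameter is at most $5$. Its apex is $\bar y=(0,H)$, and we call the points with $\tau=1$ *base points*.

An affine function $\ell$ on $W$ defines the affine function $\hat\ell(x)=\tau\ell(w)$ on $X$, which vanishes at $\bar y$. Put $t(x)=4\operatorname{clip}(2\tau/\theta-1)$. Let $\hat Q_x$ be void when $\tau\le\theta/2$. Otherwise, let it be the law of $\hat\ell$ for $\ell\sim\alpha Q_{t(x),w}$.

On the region $\tau\ge\theta/2$ we have
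$$\|w-w'\|\le6\|x-x'\|/\theta,\qquad|t(x)-t(x')|\le8\|x-x'\|/\theta.$$
The two definitions of $\hat Q_x$ agree at $\tau=\theta/2$. So $\hat Q$ is $(14C_1\alpha/\theta)$-Lipschitz on $X$, and this constant times the diameter is at most $\Lambda$.

Consider the relatively open set
$$O=\{x\in X:\tau<\theta\ \text{ and }\ \hat Q_x[y]<\varepsilon\text{ for some base point }y\}.$$
It contains every $x$ with $\tau\le\theta/2$. By Proposition 3, it also contains every other $x$ with $\hat Q_x[x]<\alpha\kappa$. Apply Lemma 1 with $F=X\setminus O$, noting that $\hat Q_x[\bar y]=0$. We obtain a regular instance with $V_x(\bar y)=0$ in which every point outside $O$ has risk greater than $\alpha\kappa/2$.

It remains to exclude the points of $O$. On $X$ we have
$$0\le f(x)-\big(\tfrac12H^2-H\tau\big)\le3,$$
so $\Delta_f\le H+3$. If $x\in O$, then some base point belongs to $\mathcal X_\varepsilon(x)$. Therefore
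$$f(x)-\psi(x)\ge H(1-\theta)-3=\delta H+4>\delta\Delta_f.$$
Thus there is no $(\alpha\kappa/2,\delta)$-solution, and $\alpha\kappa/2\ge c\min\{1,(1-\delta)\Lambda\}$. ∎

**Theorem 4 (Dimension-free threshold).** *For $\varepsilon\in(0,1)$, $\Lambda>0$ and $\delta\in[0,1]$, let*
$$\Gamma=\min\{1,\ \varepsilon+\varepsilon^{1/3}\Lambda^{2/3}+(1-\delta)\Lambda\}.$$
*Then*
$$c\,\Gamma\le\eta_\infty(\varepsilon,\Lambda,\delta)\le2\Gamma.$$
*The lower bound is witnessed by a regular instance of dimension at most $(2+\Lambda/\varepsilon)^C$.*

*Proof.* The upper bound follows from Theorem 1 and (2). For the lower bound, suppose first that $\varepsilon+\mu\ge(1-\delta)\Lambda$. Apply part 1 of Theorem 2 with $d=\lceil\mu/\varepsilon\rceil$. It gives a regular instance in which every point has risk greater than $\frac14\min\{1,\varepsilon+\mu\}\ge\Gamma/8$. In the remaining case $\delta<1$, and Theorem 3 applies. ∎

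In particular, $\eta_\infty(\varepsilon,\Lambda,0)$ has order $\min\{1,\varepsilon+\Lambda\}$. The upper bound $\varepsilon+\Lambda$ uses only the fact that no violation probability moves by more than $\Lambda$. A dimension-free existence theorem for admissible instances can improve it by at most a constant factor.

## V. Case Study: Linear Guardrails

The guardrail problem of [1] minimizes $\frac12\|w\|^2$ over a compact set of classifiers. It requires a labelled embedding $(\xi,\mathsf y)\sim\mathbb P_w$ to satisfy $\mathsf y\langle w,\xi\rangle\ge1$ with probability at least $1-\varepsilon$.

Every regular instance can be put in this form with one more dimension. Replace a decision $x$ by $w=(1,x)$, which preserves distances and shifts the cost by a constant. Given a sampled constraint $\ell(x)=\langle a,x\rangle+a_0$, draw an independent uniform label $\mathsf y\in\{-1,1\}$ and set $\xi=\mathsf y(1-a_0,-a)$. Then
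$$\mathsf y\langle w,\xi\rangle=1-\ell(x),$$
so all violation probabilities are unchanged, and the embeddings are bounded.

Theorem 3 therefore applies to linear guardrails. Fix $\Lambda>0$ and let $\varepsilon$ be arbitrarily small. There is a guardrail problem in which one classifier meets the margin requirement almost surely under every response. Yet every classifier that violates its own margin requirement with probability at most $c\min\{1,\Lambda\}$ is more than half the cost range above its own best response. This is a worst case over Lipschitz responses, and we make no such claim for the particular translation response studied in [1].

## VI. Conclusions

We determined, up to absolute constants and in the worst case over dimension, the risk level at which convex performative chance-constrained problems with Lipschitz feedback have approximate solutions. For fixed sensitivity and small $\varepsilon$, feasibility alone requires risk of order $\varepsilon^{1/3}\Lambda^{2/3}$. A fixed cost tolerance $\delta<1$ requires risk of order $\min\{1,(1-\delta)\Lambda\}$.

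Two questions remain open. For $\delta<1$, the linear barrier needs dimension $d$ with $(d+1)\varepsilon\ge c\min\{1,(1-\delta)\Lambda\}$, while our construction uses a large power of $2+\Lambda/\varepsilon$. We have not determined the threshold in between. Also, the instances of Theorem 3 satisfy the uniform Slater condition in Assumption 6 of [1], but we have not shown that their best responses can be made unique.
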